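\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{Benign Overfitting in SimCLR Pre-Training:\\
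Memorization Supplies the Ideal Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SimCLR is trained for a long time, with augmentations that do not use labels, on
encoders large enough to memorize every image. Zhang and Cao explained its label
efficiency when training stops while the weights are still small and each positive
view is a fresh sample from the same class. We remove both restrictions. We study
the empirical SimCLR loss of an over-parameterized linear CNN, minimized with a
weight decay that may be so small that the training loss vanishes. When the noise
has high effective rank, we determine the resulting representation of unseen data.
It is governed by a population contrastive problem with class-dependent positive
pairs, even if no augmentation was used. In the limit, $n$ pairs from the ideal
augmentation are worth exactly $2n$ unaugmented images. For a symmetric mixture of
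two Gaussians with $n$ proportional to the dimension, we show that overfitted SimCLR
followed by a single label attains the information-theoretic threshold for beating
random guessing. When unlabeled data are scarce, its error exponent is within a
constant factor of the best exponent attainable with all $n$ labels.
\end{abstract}

\section{Introduction}

Contrastive pre-training turns unlabeled images into representations from which
classifiers can be learned with very few labels. SimCLR \cite{chen} does this by
asking an encoder to match two views of an image and to tell them apart from all
other images. This task treats every image as its own class. In particular, it
rewards the encoder for separating images that a downstream classifier should
identify.

Theory usually resolves this tension through an assumption on the augmentation.
Positive pairs are taken to be independent draws from a latent class
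\cite{saunshi19}, draws biased toward the same class \cite{bansal}, or edges of a
graph that is well connected within classes \cite{haochen}. However, augmentations
of different training images hardly overlap in practice, and in that regime a small
contrastive loss alone guarantees nothing \cite{saunshi22}. Experiments also show
that instance discrimination discovers class similarity by itself \cite{wu}, and
that encoders which transfer well memorize training images \cite{wangmem}.

Zhang and Cao \cite{zc} gave an algorithmic analysis of SimCLR on a signal-noise
image model. They showed that gradient descent from a small initialization behaves
like a power method. They deduced that $\tilde O(1)$ labels suffice for fine-tuning
once the number $n$ of unlabeled images satisfies
$n\cdot\mathrm{SNR}^2=\tilde\Omega(1)$. Their augmentation resamples from the true
class, and their pre-training stops before the loss has moved appreciably. If
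training continues, the softmax weights stop being uniform and the encoder fits
the noise in each image.

This paper asks whether the benefit of pre-training survives this overfitting, and
whether it needs an augmentation that knows the labels. Our contributions are the
following.
\begin{itemize}[leftmargin=*]
\item We determine what overfitted SimCLR learns when the noise has high effective
rank, for arbitrary class means and class proportions (Theorem~\ref{thm:main}). The
class embeddings solve a $K\times K$ convex problem that does not involve the weight
decay. This problem is a population contrastive loss in which a ridge regression hat
matrix takes the place of the law of positive pairs. For linearly independent class
means and a strong signal, it approaches the loss of the ideal augmentation. In the
binary model of \cite{zc}, the similarity of two unseen images with labels $y,y'$
converges to
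\[
\frac{\theta^2\log(1+2\theta)}{2(1+\theta)^2}\,yy',
\]
where $\theta=n\cdot\mathrm{SNR}^2$ without augmentation and
$\theta=2n\cdot\mathrm{SNR}^2$ with the ideal one. We also find the limit for
minimizers over ReLU encoders.
\item We show that overfitted SimCLR attains the information-theoretic threshold
(Theorem~\ref{thm:sharp}). For the mixture $N(\pm\mu,I_d)$ with $n\asymp d$, it beats
random guessing with one label and no augmentation whenever $\lim n\|\mu\|^4/d>1$.
Below this threshold no method with a bounded number of labels does so. Without
unlabeled data, every method needs $\Omega(d)$ labels.
\item We introduce two tools for the regime of small training loss. An exact identity
replaces the nominal weight decay by the cost of memorizing an image, which we show
is set by the upper edge of the noise spectrum. An inequality then bounds the
Frobenius norm of the learned kernel through the uniformity term of the loss,
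although the trace of the kernel diverges.
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, $[t]_+=\max\{t,0\}$, and $\Phi$ for the standard normal distribution
function. The letters $C,c$ denote positive absolute constants that may change from
line to line. The symbol $\hE$ denotes an average over training views. ``With high
probability'' means with probability tending to one.

\section{Related Work}

\paragraph{Theory of contrastive learning.}
Besides \cite{zc}, the closest work is that of Bansal, Kavis and Sanghavi
\cite{bansal}. They analyze the population InfoNCE loss on Gaussian mixtures,
assuming that a positive view comes from the same component with a boosted
probability. We derive such a bias from finite samples that have no augmentation.
Xue et al.\ \cite{xue} characterize minimum-norm minimizers of the quadratic spectral
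contrastive loss when $d\gg n^2$ and the augmentation redraws the noise. Links
between other contrastive losses and PCA appear in \cite{ji,anil}, and \cite{anil}
leaves the link for fully trained models open. The decomposition of the loss with
infinitely many negatives into alignment and uniformity is due to Wang and Isola
\cite{wangisola}. We know of no earlier exact limit or sharp threshold for the test
behavior of InfoNCE solutions that interpolate the training set.

\paragraph{Benign overfitting and Gaussian mixtures.}
Benign overfitting is known for linear regression \cite{bllt} and for supervised CNNs
on signal-noise data \cite{cao}. From this literature we take the ideas that
high-dimensional noise induces a ridge penalty and that an interpolant splits into a
useful part and a harmless spiky part \cite{bmr}. The spectral threshold for spiked
models goes back to \cite{bbp}; see \cite{bgn} for the version used here. Its
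optimality for two Gaussians is known \cite{banks,lm}. Our contribution is that
SimCLR attains it after overfitting.

\section{Problem Setting}

\subsection{A data model with tunable augmentation}

\begin{definition}\label{def:data}
Fix $K\ge2$, vectors $\mu_1,\dots,\mu_K\in\RR^d$, a covariance matrix $\Sigma\neq0$
and $\rho\in[0,1]$.
\begin{enumerate}[leftmargin=*]
\item An image $x=(x^{(1)},x^{(2)})$ of class $y$ has two patches, $\mu_y$ and
$\xi\sim N(0,\Sigma)$, in random order.
\item A positive pair of class $y$ consists of two images of class $y$, called views,
whose noise patches are jointly Gaussian with cross-covariance $\rho\Sigma$.
\item The pre-training set consists of $n$ positive pairs, which are independent given
their unobserved labels $y_1,\dots,y_n$.
\end{enumerate}
In the \emph{symmetric binary model}, the labels are independent and uniform on
$\{\pm1\}$, $\mu_y=y\mu$, and $\mathrm{SNR}^2=\|\mu\|^2/\tr\Sigma$.
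\end{definition}

The ideal augmentation of \cite{zc} is the case $\rho=0$. When $\rho=1$, the second
view only reorders the patches, which our encoders cannot detect. We refer to this
case as having no augmentation.

\subsection{Self-supervised pre-training with SimCLR}

As in \cite{zc}, the encoder is the linear CNN
\[
F(W,x)=Wx^{(1)}+Wx^{(2)},\qquad W\in\RR^{m\times d}.
\]
It sees an image only through the \emph{patch sum} $z=\mu_y+\xi$, which follows a
Gaussian mixture. Index the $2n$ views by $a$, let $a'$ be the partner of $a$, and let
$u_a$ be the embedding of view $a$. We use the loss of \cite{chen}, in which every
view is an anchor, with the inner-product similarity of \cite{zc} and weight decay
$\lambda>0$:
\[
L(W)=\hE\log\Big(1+\sum_{j\notin\{a,a'\}}e^{\la u_a,u_j\ra-\la u_a,u_{a'}\ra}\Big),
\qquad L_\lambda(W)=L(W)+\lambda\|W\|_F^2 .
\]
A temperature can be absorbed into $W$ and $\lambda$. We call $W$
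\emph{$\delta$-optimal} if $L_\lambda(W)\le(1+\delta)\min L_\lambda$.

\subsection{Downstream classification}

We freeze the encoder and use one label per class. A new image receives the label of
the nearest labeled image in embedding space. In the symmetric binary model, a single
labeled image $(x',y')$ already defines the classifier
$x\mapsto\mathrm{sign}(y'\la F(W,x),F(W,x')\ra)$. For independent fresh samples
$(x,y)$ and $(x',y')$, its error is
\[
\err(W)=\PP\big(yy'\la F(W,x),F(W,x')\ra\le0\,\big|\,W\big).
\]

\section{Main result}

Our theorems apply to every nearly optimal $W$, whichever optimizer produced it.
Gradient descent is one such optimizer, as one expects from the theory of factorized
convex problems \cite{journee}.

\begin{proposition}\label{prop:gd}
Let $m\ge2n$, and let $W^{(0)}$ have independent $N(0,\sigma_0^2)$ entries, for any
$\sigma_0>0$. Almost surely, gradient descent on $L_\lambda$ with any sufficiently
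small constant learning rate converges to a global minimizer.
\end{proposition}

Condition on the labels. Let $n_k$ be the number of pairs of class $k$, and put
$\pi_k=n_k/n$, $\Pi=\diag(\pi_k)$, $n_{\min}=\min_kn_k$ and $\pi_{\min}=n_{\min}/n$.
Define
\[
\nu=\frac{1+\rho}{2}\tr\Sigma,\qquad r_\Sigma=\frac{\tr\Sigma}{\|\Sigma\|}.
\]

\begin{condition}\label{con}
For a sufficiently small absolute constant $c_0$:
\begin{enumerate}[leftmargin=*]
\item The number of filters satisfies $m\ge2n$.
\item The weight decay satisfies $0<\lambda\le\nu/(2n)$.
\item The error parameter
$\cE:=\log(\nu/\lambda)\big(\sqrt{n/r_\Sigma}+1/n_{\min}+\delta\big)$ is at most $c_0$.
\end{enumerate}
\end{condition}

For isotropic noise and polynomially small $\lambda/\nu$, the requirement on the
dimension is $d\gtrsim n\log^2n$. There is no condition on the class means. Define the
$K\times K$ matrices
\[
\Theta_{kl}=\frac n\nu\sqrt{\pi_k\pi_l}\,\la\mu_k,\mu_l\ra,\qquad
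R=\Pi^{1/2}\,\Theta(I+\Theta)^{-1}\,\Pi^{1/2},
\]
and the convex function
\begin{equation}\label{eq:Psi}
\Psi(B)=\sum_k\pi_k\log\Big(\sum_l\pi_le^{B_{kl}}\Big)-\sum_{k,l}R_{kl}B_{kl},
\qquad \Psi^*=\min_{B\succeq0}\Psi(B).
\end{equation}
The minimizer is unique (Lemma~\ref{lem:Psi}). If $R$ were the joint law of the labels
in a positive pair, $\Psi$ would be the population InfoNCE loss, with infinitely many
negatives, of class embeddings with Gram matrix $B$. The ideal augmentation
corresponds to $R=\Pi$.

\begin{theorem}\label{thm:main}
Under Condition~\ref{con}, with probability at least $1-Ce^{-n}$, the following holds
for every $\delta$-optimal $W$. Let $\bar u_k$ be the mean embedding of the training
views of class $k$. Put $B_{kl}=\la\bar u_k,\bar u_l\ra$ and
$\tilde u_k=\pi_k^{-1}\sum_lR_{kl}\bar u_l$.
\begin{enumerate}[leftmargin=*]
\item The training loss satisfies $L(W)\le C(n\lambda/\nu)\log(\nu/\lambda)$.
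\item The class embeddings nearly solve \eqref{eq:Psi}: $\Psi(B)\le\Psi^*+C\cE$.
\item Unseen images collapse onto the points $\tilde u_k$:
\[
\sum_k\pi_k\,\EE\big[\|F(W,x)-\tilde u_k\|^2\,\big|\,W,\ y=k\big]\le C\cE .
\]
\end{enumerate}
\end{theorem}

Once $L(W)<(\log2)/(2n)$, every training view is more similar to its partner than to
any other view. Yet by the third statement, unseen images of one class have nearly the
same embedding. Thus the encoder overfits the contrastive task. Moreover, $R$
approaches $\Pi$ as the smallest eigenvalue of $\Theta$ grows, for every $\rho$. In
this sense overfitting supplies the ideal augmentation.

\begin{corollary}\label{cor}
Assume Condition~\ref{con}, and let $W$ be $\delta$-optimal.
\begin{enumerate}[leftmargin=*]
\item In the symmetric binary model, put
$\theta=\frac{2}{1+\rho}\,n\cdot\mathrm{SNR}^2$. Along any sequence with $\cE\to0$ and
$\liminf\theta>0$, we have $\err(W)\to0$ in probability. If $\theta$ also has a finite
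limit, again denoted by $\theta$, then for independent fresh images
\[
yy'\la F(W,x),F(W,x')\ra\to\frac{\theta^2\log(1+2\theta)}{2(1+\theta)^2}
\quad\text{in probability.}
\]
\item For general $K$, suppose that $\Theta\succeq C_1\pi_{\min}^{-1}(\log K)I$ and
$\cE\le\pi_{\min}/C_1$, where $C_1$ is a large absolute constant. On the event of
Theorem~\ref{thm:main}, nearest-neighbor classification with one label per class has
error at most $CK\cE$.
\end{enumerate}
\end{corollary}

The limit depends on the augmentation only through $2n/(1+\rho)$. Hence $n$ ideal
pairs give the same limit as $2n$ unaugmented images, and the information about which
images share a label adds nothing. For example, take $\Sigma=I$, $\rho=1$,
$\|\mu\|^2=\log^3d$, $n=\lceil d/\log^3d\rceil$, $\lambda=1/d$ and $\delta=0$. Every
training image is memorized, and one label gives vanishing test error.

The mechanism also operates in a nonlinear encoder.

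\begin{theorem}\label{thm:relu}
Let $F(W,x)=[Wx^{(1)}]_++[Wx^{(2)}]_+$, let $\rho=1$, and let the class means be
nonzero and orthogonal. Assume Condition~\ref{con} with $K$ fixed and $\cE\to0$.
Suppose that $\pi_k$ and $\theta_k=n_k\|\mu_k\|^2/\nu$ have positive finite limits,
denoted by the same symbols. For $\delta$-optimal $W$ and independent fresh images of
classes $k$ and $l$,
\[
\la F(W,x),F(W,x')\ra\to\mathbf 1\{k=l\}\Big(\frac{\theta_k}{1+\theta_k}\Big)^2
\Big[\log\frac{(1-\pi_k)\theta_k}{\pi_k}\Big]_+\quad\text{in probability.}
\]
\end{theorem}

We now return to the linear encoder and consider a signal of constant strength, with
$n$ proportional to $d$. The noise Gram matrix is then far from a multiple of the
identity.

\begin{theorem}\label{thm:sharp}
Consider the symmetric binary model with $\Sigma=I$, $\rho=1$ and fixed
$s=\|\mu\|^2$. Let $n\to\infty$ with $d/n\to\gamma\in(0,\infty)$, and let $m\ge2n$,
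$\exp(-n^{1/5})\le\lambda\le1/2$ and $\delta\le n^{-1/4}$.
\begin{enumerate}[leftmargin=*]
\item If $s^2>\gamma$, there is $c(s,\gamma)>0$ such that, with high probability,
every $\delta$-optimal $W$ satisfies
\[
L(W)=O(\lambda\log(n/\lambda)),\qquad \err(W)\le\tfrac12-c(s,\gamma).
\]
\item If $2\sqrt\gamma\le s\le\gamma$, then with high probability every
$\delta$-optimal $W$ satisfies $\err(W)\le2\exp(-cs^2/\gamma)$.
\item If $s^2<\gamma$ and $\mu$ is uniform on the sphere of radius $\sqrt s$, then every
classifier of patch sums built from the $n$ unlabeled patch sums and a fixed number of
labeled ones has expected error $\frac12-o(1)$.
\end{enumerate}
\end{theorem}

For comparison, we recall the performance of the best supervised method.

\begin{theorem}[fully supervised case in Section 2 of \cite{lm}]\label{thm:lm}
Let $\mu$ be uniform on the sphere of radius $\sqrt s$. Given $n'$ labeled samples from
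the mixture $N(y\mu,I_d)$, with $d/n'\to\gamma'\in(0,\infty)$, the Bayes error converges
to $1-\Phi(s/\sqrt{s+\gamma'})$.
\end{theorem}

Letting $\gamma'\to\infty$ shows that $o(d)$ labels are useless without unlabeled data.
Above the threshold, overfitted SimCLR therefore lowers the label complexity from
order $d$ to one. Taking $\gamma'=\gamma$ shows that the exponent $s^2/\gamma$ in
Theorem~\ref{thm:sharp} is optimal up to a constant factor, even among methods that see
all $n$ labels. The range $s\le\gamma$ means $n\cdot\mathrm{SNR}^2\le1$ in the limit,
which is below the sample size required in \cite{zc}.

\begin{remark}
In \cite{zc}, the benefit of pre-training is measured against one supervised
algorithm. With unit noise variance, the conditions $d=\tilde\Omega(n^4)$ and
$n\cdot\mathrm{SNR}^2=\tilde\Omega(1)$ imposed there force $\|\mu\|^2\gg\sqrt d$. The
inner product of two raw patch sums then already reveals whether their labels agree.
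The separation above holds against all supervised methods that observe patch sums. The
restriction to patch sums is needed because the signal patch alone is noiseless.
\end{remark}

\section{Proof Sketch}

This section states the main lemmas and explains how they fit together. Complete proofs
are in the appendix.

\medskip\noindent\textbf{Replacing the weight decay by the cost of memorization.}
Let $n\ge3$, and choose any $b\ge2\lambda$. Set
\begin{gather*}
q=\frac\lambda b,\qquad \alpha=\log\frac{(2n-2)(1-q)}{q},\qquad
\phi(t)=\frac1q\log(1-q+qe^t)-t,\\
g_a=\log\Big(\frac1{2n-2}\sum_{j\notin\{a,a'\}}e^{\la u_a,u_j\ra}\Big),\qquad
t_a=\alpha+g_a-\la u_a,u_{a'}\ra .
\end{gather*}
Note that $\alpha\ge\log(2n-2)\ge1$. Define the uniformity term $\cU=\hE g_a$, the
penalty $\cP=\hE\phi(t_a)$, and
\begin{equation}\label{eq:J}
\cJ(W)=\cU-\hE\la u_a,u_{a'}\ra+b\|W\|_F^2+\cP .
\end{equation}

\begin{lemma}\label{lem:id}
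For any data and any encoder, $L_\lambda(W)=q(\alpha+c_q+\cJ(W))$, where $c_q\in[1,2]$
depends only on $q$. Also $\phi(t)\ge\max\{0,-t-2\}$, and
\begin{equation}\label{eq:Jup}
\cJ(W)\le\hE(e^{t_a}-1)+b\|W\|_F^2-\alpha .
\end{equation}
If $\min\cJ\le1$ and $\delta\le1$, then every $\delta$-optimal $W$ satisfies
\begin{equation}\label{eq:near}
\cJ(W)\le\min\cJ+4\alpha\delta,\qquad b\|W\|_F^2\le8\alpha,\qquad L(W)\le8q\alpha .
\end{equation}
\end{lemma}

We choose $b$ just above the largest eigenvalue of the empirical covariance of the noise,
after averaging the two views of each pair. With this choice, pure noise cannot gain
more alignment in \eqref{eq:J} than it pays in weight decay. In the other direction, we
construct encoders that memorize every image with margin about $\alpha$ at a cost
$b\|W\|_F^2$ of about $\alpha$. By \eqref{eq:Jup}, memorization is then almost free. What
remains is a problem of order one that does not involve $\lambda$.

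\medskip\noindent\textbf{Reduction to class embeddings.}
Let $p_i$ be the average of the two embeddings of pair $i$, and let
$\sigma_k^2=n_k^{-1}\sum_{i:y_i=k}\|p_i-\bar u_k\|^2$.

\begin{lemma}\label{lem:jensen}
For any embeddings, if $n_{\min}\ge2$, then
\[
\cU\ge\sum_k\pi_k\log\Big(\sum_l\pi_le^{B_{kl}}\Big)
-\frac2{n_{\min}}\Big(1+\sum_k\pi_k\sigma_k^2\Big).
\]
\end{lemma}

Variation within a class must be produced through the noise, at full price. A component
shared by a class can be produced more cheaply through $\mu_k$. Ridge regression shows
that the saving is $\la R,B\ra$, which is the alignment term of $\Psi$.

\begin{lemma}\label{lem:sandwich}
Under Condition~\ref{con}, there is $b\in[\nu/n,2\nu/n]$ such that the following holds
with probability at least $1-Ce^{-n}$. First, $\min\cJ\le\Psi^*+C\cE$. Second, every $W$
with $b\|W\|_F^2\le8\alpha$ satisfies
\[
\cJ(W)\ge\Psi(B)+\sum_k\pi_k\|W\mu_k-\tilde u_k\|^2-C\cE .
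\]
\end{lemma}

Theorem~\ref{thm:main} follows by combining this lemma with \eqref{eq:near}.

\medskip\noindent\textbf{Memorization at the spectral edge.}
When $n\asymp d$, we memorize with only the top $\sqrt n$ singular directions of the
noise. These suffice to give the images almost orthogonal codes, and their eigenvalues
are all close to the edge. Any outlier eigenvalue then yields a strict gain.

\begin{lemma}\label{lem:gain}
In the setting of Theorem~\ref{thm:sharp}, let $s^2>\gamma$, and put
\[
b=\big(1+\sqrt{d/n}+n^{-1/4}\big)^2,\qquad
\Delta=\frac{(s-\sqrt\gamma)^2}{(1+s)(s+\gamma)} .
\]
With high probability, $\min\cJ\le-c\Delta^2$.
\end{lemma}

\noindent\textbf{The memorized component is harmless.}
The gain forces $\|W\mu\|$ to stay bounded away from zero. However, $\|W\|_F^2$ can be of
order $\alpha$, so the signal may be a vanishing fraction of the weights. The next two
lemmas show that $\|W^\top W\|_F$ is the relevant measure of noise, and that uniformity
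controls it.

\begin{lemma}\label{lem:hs}
Suppose that both views of pair $i$ have the same embedding $u_i$. Put
$G_{ij}=\la u_i,u_j\ra$ for $i,j\le n$, $X=\|G\|_F/n$ and $\tau=\tr G/n$. If
$\alpha\ge8$ and $\cA\ge\max\{\cU+\cP,\ (\alpha^4+\tau^2)/n\}$, then
$X\le C(\cA+\sqrt\cA)$.
\end{lemma}

\begin{lemma}\label{lem:oneshot}
In the symmetric binary model with $\Sigma=I$, suppose that $W\ne0$ and
$\|W\mu\|^2\ge\kappa\|W^\top W\|_F$ for some $\kappa>0$. Then
\[
\err(W)\le\min\Big\{2e^{-\kappa/3},\ \frac12-\frac{3\kappa}{16(\kappa+2)}
\Big(\Phi(\kappa/4)-\frac12\Big)\Big\}.
\]
\end{lemma}

We prove Theorem~\ref{thm:sharp} by bounding $\kappa$ from below with
Lemmas~\ref{lem:gain} and~\ref{lem:hs}.

\section{Conclusion}

In the signal-noise model, the label efficiency of SimCLR needs neither early stopping
nor an informative augmentation. The cost of memorization places the effective
regularization at the edge of the noise spectrum, and structure above that edge is
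learned. In this model that structure is the class. On real images, augmentations are
presumably still needed to suppress strong features that are irrelevant to the label.

Our results use inner-product similarity, a wide embedding, a frozen encoder and a
positive weight decay. The guarantee for gradient descent has no rate and covers only the
linear encoder. We leave open the cases of cosine similarity and of gradient descent with
$\lambda=0$.

\appendix

\section{Proofs for general data}

\subsection{Proof of Proposition~\ref{prop:gd}}

Write $L_\lambda(W)=f(W^\top W)$, where $f$ is convex on symmetric matrices. With
$S_t=\nabla f(W^{(t)\top}W^{(t)})$, gradient descent reads
$W^{(t+1)}=W^{(t)}(I-2\eta S_t)$. The initial sublevel set is compact. Hence, for small
$\eta$, each step decreases $L_\lambda$ by at least $\frac\eta2\|\nabla L_\lambda\|_F^2$,
and $2\eta\|S_t\|\le1/2$ for all $t$. A bounded gradient descent sequence with this
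decrease property converges when the objective is real analytic
\cite[Theorem 3.2]{absil}. Thus $W^{(t)}\to W_\infty$ and $S_t\to S$, with $W_\infty S=0$.
If $S\succeq0$, convexity gives $f(M)\ge f(W_\infty^\top W_\infty)+\la S,M\ra$ for all
$M\succeq0$, so $W_\infty$ is a global minimizer.

Suppose instead that $S$ has an eigenvector $v$ with a negative eigenvalue. Let $P$
project onto the negative eigenspaces. For some $\varepsilon>0$, the map $I-2\eta S$
expands the range of $P$ by a factor of at least $1+4\varepsilon$. It does not expand the
orthogonal complement. Choose $T$ with $2\eta\|S_t-S\|\le\varepsilon$ for $t\ge T$.

Let $\mathcal X$ be the span of the training patch sums. Each $S_t$ preserves
$\mathcal X$ and equals $\lambda I$ on $\mathcal X^\perp$, so $v\in\mathcal X$. Since
$m\ge\dim\mathcal X$, the matrix $W^{(0)}$ is almost surely injective on $\mathcal X$. The
same holds for $W^{(T)}$, because each $I-2\eta S_t$ is invertible. So there is
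$h\in\RR^m$ such that $w_t=P_{\mathcal X}W^{(t)\top}h$ satisfies $w_T=v$. Also
$w_{t+1}=(I-2\eta S_t)w_t$. If $t\ge T$ and $\|(I-P)w_t\|\le\|Pw_t\|$, then
\[
\|(I-P)w_{t+1}\|\le(1+2\varepsilon)\|Pw_t\|\le\|Pw_{t+1}\| .
\]
By induction $\|w_t\|\to\infty$, which contradicts the boundedness of the iterates. \qed

\subsection{Proof of Lemma~\ref{lem:id}}

The loss of anchor $a$ is
\[
\log\Big(1+\frac q{1-q}e^{t_a}\Big)=-\log(1-q)+q\big(t_a+\phi(t_a)\big).
\]
Averaging gives the identity with $c_q=-q^{-1}\log(1-q)$, which lies in $[1,2]$ because
$q\le1/2$. Jensen's inequality gives $\phi\ge0$, and dropping $qe^t$ gives
$\phi(t)\ge-t-c_q$. The bound $t+\phi(t)\le e^t-1$ gives \eqref{eq:Jup}. Finally, if
$\min\cJ\le1$, then $\min L_\lambda\le4q\alpha$, and \eqref{eq:near} follows from the
definition of $\delta$-optimality. \qed

\subsection{Proof of Lemma~\ref{lem:jensen}}

For an anchor of class $k$, the fraction of negatives in class $l$ is
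\[
\pi_{kl}=\frac{n_l-\mathbf 1\{k=l\}}{n-1}\ge\pi_le^{-2/n_{\min}} .
\]
The average similarity between anchors of class $k$ and their negatives of class $l$ is
$B_{kl}$ when $l\neq k$. When $l=k$, it is
\[
\frac1{n_k(n_k-1)}\sum_{i\ne j:\,y_i=y_j=k}\la p_i,p_j\ra=B_{kk}-\frac{\sigma_k^2}{n_k-1}.
\]
Apply Jensen's inequality to the exponential within each class of negatives, and then to
the log-sum-exp function over the anchors of class $k$. The average of $g_a$ over these
anchors is at least $\log\sum_l\pi_{kl}e^{B_{kl}}-\sigma_k^2/(n_k-1)$. Summing with
weights $\pi_k$ proves the lemma. \qed

\section{Proofs for noise of high effective rank}

\subsection{Auxiliary lemmas}

Let the columns of $Q$ be an orthonormal basis of the span of the class means.

\begin{lemma}\label{lem:ridge}
Let $\bar u_1,\dots,\bar u_K$ be any vectors with Gram matrix $B$, and let
$\tilde u_k=\pi_k^{-1}\sum_lR_{kl}\bar u_l$. Every linear map $V$ satisfies
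\[
\frac\nu n\|VQ\|_F^2+\sum_k\pi_k\|\bar u_k-V\mu_k\|^2
\ge\la\Pi-R,B\ra+\sum_k\pi_k\|V\mu_k-\tilde u_k\|^2 .
\]
There is a map $V^*$ with $V^*\mu_k=\tilde u_k$ for all $k$ that attains equality.
\end{lemma}

\begin{proof}
Let $N$ have columns $\sqrt{n\pi_k/\nu}\,Q^\top\mu_k$, so that $N^\top N=\Theta$. Let $Y$
have columns $\sqrt{\pi_k}\,\bar u_k$, and let $A=\sqrt{\nu/n}\,VQ$. The left side is
$\|A\|_F^2+\|Y-AN\|_F^2$. Its minimizer is $A^*=Y(I+\Theta)^{-1}N^\top$, with value
$\tr(Y(I+\Theta)^{-1}Y^\top)=\la\Pi-R,B\ra$. The excess at $A$ is
$\|A-A^*\|_F^2+\|(A-A^*)N\|_F^2$, and $A^*N$ has columns $\sqrt{\pi_k}\,\tilde u_k$.
\end{proof}

\begin{lemma}\label{lem:Psi}
We have $\Pi-R\succ0$ and $\Psi(B)\ge\la\Pi-R,B\ra-\log K$. On any closed convex cone of
positive semidefinite matrices, $\Psi$ has a unique minimizer. If $K$ and the cone are
fixed and $(\pi,\Theta)$ converges to a limit with all $\pi_k>0$, then any sequence of
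matrices with vanishing excess value converges to the minimizer of the limiting problem.
\end{lemma}

\begin{proof}
We have $\Pi-R=\Pi^{1/2}(I+\Theta)^{-1}\Pi^{1/2}\succ0$. Keeping only the terms $l=k$ in
the logarithms of \eqref{eq:Psi} gives the lower bound, so sublevel sets are compact. On
the segment between two minimizers, each log-sum-exp term is affine. Hence each row of
their difference is constant, and by symmetry the difference is $t\mathbf 1\mathbf 1^\top$.
Adding this matrix changes $\Psi$ by $t\mathbf 1^\top(\Pi-R)\mathbf 1$, so $t=0$. For the
last claim, the sequence is bounded by the lower bound, and each of its limit points
minimizes the limiting problem by continuity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sandwich}}

Write the noise patches of pair $i$ as $\zeta_i\pm\sqrt{(1-\rho)/(1+\rho)}\,\zeta_i'$,
where all $\zeta_i,\zeta_i'$ are independent with law $N(0,\frac{1+\rho}2\Sigma)$. Let $T$
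consist of the columns of $Q$ and the $2n$ vectors $\zeta_i/\sqrt\nu$, $\zeta_i'/\sqrt\nu$.
The latter form a matrix $\Sigma^{1/2}\mathsf G/\sqrt{\tr\Sigma}$, with $\mathsf G$
standard Gaussian.

Fix unit vectors $v,w$. By Bernstein's inequality,
$\|\Sigma^{1/2}\mathsf Gv\|^2/\tr\Sigma$ is within $C(\sqrt{t/r_\Sigma}+t/r_\Sigma)$ of
one with probability at least $1-2e^{-t}$. The variable
$w^\top Q^\top\Sigma^{1/2}\mathsf Gv/\sqrt{\tr\Sigma}$ is centered Gaussian with variance
at most $1/r_\Sigma$. Since $K\le n\le r_\Sigma$, a union bound over $1/4$-nets gives,
with probability at least $1-Ce^{-n}$,
\begin{equation}\label{eq:orth}
\|T^\top T-I\|\le\epsilon:=C\sqrt{n/r_\Sigma}\le1/2 .
\end{equation}
Take $b=(1+\epsilon)\nu/n$. Then $b\ge2\lambda$ and $\alpha\le C\log(\nu/\lambda)$.

\medskip\noindent\emph{Upper bound.}
Let $B\succeq0$ satisfy $\Psi(B)\le0$. This includes the minimizer, since $\Psi(0)=0$.
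Choose $\bar u_k\in\RR^K$ with Gram matrix $B$, take $V^*$ from Lemma~\ref{lem:ridge},
and set
\[
\alpha_k=\alpha+\log\Big(\sum_l\pi_{kl}e^{B_{kl}}\Big)-B_{kk}\ge\alpha+\log\pi_{kk}>0 .
\]
Let $W$ be the minimum-norm matrix with $K+n\le m$ nonzero rows such that
\begin{equation}\label{eq:trial}
WQ=\begin{pmatrix}V^*Q\\0\end{pmatrix},\qquad
W\zeta_i=\begin{pmatrix}\bar u_{y_i}-\tilde u_{y_i}\\ \sqrt{\alpha_{y_i}}\,e_i\end{pmatrix},
\qquad W\zeta_i'=0 .
\end{equation}
By \eqref{eq:orth}, it exists and $\|W\|_F^2\le\|WT\|_F^2/(1-\epsilon)$. Both views of pair
$i$ have embedding $(\bar u_{y_i},\sqrt{\alpha_{y_i}}\,e_i)$, so $t_a=0$ for all $a$. By
Lemma~\ref{lem:ridge} and $\pi_{kl}\le\pi_ln/(n-1)$,
\[
b\|W\|_F^2\le\frac{1+\epsilon}{1-\epsilon}\Big(\la\Pi-R,B\ra+\sum_k\pi_k\alpha_k\Big)
\le\frac{1+\epsilon}{1-\epsilon}\Big(\alpha+\Psi(B)+\frac2n\Big).
\]
Now \eqref{eq:Jup} gives $\cJ(W)\le\Psi(B)+C\cE$.

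\medskip\noindent\emph{Lower bound.}
For any $W$ we have $p_i=W\mu_{y_i}+W\zeta_i$. The inner product of two vectors is at most
the squared norm of their average, so
\[
\hE\la u_a,u_{a'}\ra\le\sum_k\pi_k(B_{kk}+\sigma_k^2).
\]
By \eqref{eq:orth} and Lemma~\ref{lem:ridge},
\begin{align*}
b\|W\|_F^2&\ge\frac\nu n\|WQ\|_F^2+\frac1n\sum_i\|W\zeta_i\|^2
=\frac\nu n\|WQ\|_F^2+\sum_k\pi_k\big(\|\bar u_k-W\mu_k\|^2+\sigma_k^2\big)\\
&\ge\la\Pi-R,B\ra+\sum_k\pi_k\|W\mu_k-\tilde u_k\|^2+\sum_k\pi_k\sigma_k^2 .
\end{align*}
In particular, $\sum_k\pi_k\sigma_k^2\le b\|W\|_F^2\le8\alpha$. Insert these bounds,
Lemma~\ref{lem:jensen} and $\cP\ge0$ into \eqref{eq:J}. The within-class variances in the
two displays cancel, and the remaining error is at most $2(1+8\alpha)/n_{\min}\le C\cE$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:sandwich}, $\min\cJ\le C\cE\le1$, so \eqref{eq:near} applies. It gives
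the first statement. Together with both parts of Lemma~\ref{lem:sandwich}, it also gives
\begin{equation}\label{eq:excess}
\Psi(B)-\Psi^*+\sum_k\pi_k\|W\mu_k-\tilde u_k\|^2\le C\cE .
\end{equation}
For fresh noise,
\begin{equation}\label{eq:noise}
\EE\|W\xi\|^2\le\|\Sigma\|\,\|W\|_F^2\le16\alpha n/r_\Sigma\le C\cE .
\end{equation}
The other two statements follow. \qed

\subsection{Proof of Corollary~\ref{cor}}

\emph{Part 1.}
Note that $\cE\to0$ forces $n\to\infty$, so $\pi_\pm\to1/2$ in probability. Put
$\mathsf e=(1,-1)^\top$, $h=\theta/(1+\theta)$ and $v=\pi_+\bar u_+-\pi_-\bar u_-$. Then
\[
R=h\,\Pi\mathsf e\mathsf e^\top\Pi,\qquad\la R,B\ra=h\|v\|^2,\qquad\tilde u_\pm=\pm hv .
\]
For fixed $\beta$ we have $\Psi(\beta\mathsf e\mathsf e^\top)=\log\cosh\beta-h\beta+o(1)$.
So $\Psi^*$ is negative and bounded away from zero. Jensen's inequality and $B\succeq0$
give $\Psi(B)\ge-h\|v\|^2$. By \eqref{eq:excess}, $\|W\mu\|$ is bounded away from zero.
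The classifier is correct whenever both noise embeddings have norm less than
$\|W\mu\|/2$. Hence $\err(W)\to0$ by \eqref{eq:noise}.

Suppose that $\theta$ converges. The limiting minimizer is unique, so it is invariant
under exchanging the classes. It therefore has the form
$\beta_0\mathbf 1\mathbf 1^\top+\beta\mathsf e\mathsf e^\top$ with $\beta_0,\beta\ge0$, and
its value is $\beta_0+\log\cosh\beta-h\beta$. Thus $\beta_0=0$ and $\tanh\beta=h$, that
is, $\beta=\frac12\log(1+2\theta)$. Lemma~\ref{lem:Psi} and \eqref{eq:excess} give
$\|W\mu\|^2\to h^2\beta$. The claim follows from \eqref{eq:noise}.

\medskip\noindent\emph{Part 2.}
Let $\vartheta=\|(I+\Theta)^{-1}\|\le\pi_{\min}/(C_1\log K)$ and
$P_{kl}=\pi_le^{B_{kl}}/\sum_j\pi_je^{B_{kj}}$. Since $R_{kk}\ge\pi_k(1-\vartheta)$,
\[
-C\cE\le\Psi(B+e_ke_k^\top)-\Psi(B)\le\pi_k\big[\log(1+(e-1)P_{kk})-1+\vartheta\big].
\]
For large $C_1$ this gives $P_{kk}\ge4/5$ for all $k$. Hence, for $k\ne l$,
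\[
\|\bar u_k-\bar u_l\|^2=\log\frac{P_{kk}P_{ll}}{P_{kl}P_{lk}}\ge\log16>\frac94 .
\]
With $Y$ as in Lemma~\ref{lem:ridge}, Lemma~\ref{lem:Psi} gives
\[
\sum_k\pi_k\|\bar u_k-\tilde u_k\|^2=\|Y(I+\Theta)^{-1}\|_F^2
\le\vartheta\la\Pi-R,B\ra\le\vartheta(\log K+C\cE).
\]
Together with \eqref{eq:excess}, this shows that $\|W\mu_k-\bar u_k\|\le1/4$ for large
$C_1$. So the points $W\mu_k$ are more than $1$ apart. The nearest neighbor is correct if
the $K+1$ noise embeddings all have norm less than $1/4$. Markov's inequality and
\eqref{eq:noise} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:relu}}

Here $R=\diag(\pi_kh_k)$ with $h_k=\theta_k/(1+\theta_k)$, and $B$ always has nonnegative
entries. The function $\Psi$ increases with each off-diagonal entry. So its minimizer
$B^+$ over entrywise nonnegative positive semidefinite matrices is diagonal. Minimizing
$\log(1-\pi_k+\pi_ke^\beta)-h_k\beta$ over $\beta\ge0$ gives
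\[
B^+_{kk}=\big[\log((1-\pi_k)\theta_k/\pi_k)\big]_+ .
\]

We check both halves of Lemma~\ref{lem:sandwich}; note that $\zeta_i$ is now the noise
patch of both views. For the upper bound, take $\bar u_k=(B^+_{kk})^{1/2}e_k$. Then
$\tilde u_k=h_k\bar u_k$, and the vectors $W\mu_k$ and $W\zeta_i$ in \eqref{eq:trial} are
entrywise nonnegative. The ReLU leaves them unchanged, so $\min\cJ\le\Psi(B^+)+C\cE$.

For the lower bound, define a linear map $V$ on the span of the means by
$V\mu_k=[W\mu_k]_+$. Orthogonality of the means gives $\|VQ\|_F\le\|WQ\|_F$. Also
$\|[W\zeta_i]_+\|\le\|W\zeta_i\|$ and $p_i=V\mu_{y_i}+[W\zeta_i]_+$. So the lower bound
holds with $V\mu_k$ in place of $W\mu_k$.

As in \eqref{eq:excess}, we obtain
$\Psi(B)-\Psi(B^+)+\sum_k\pi_k\|[W\mu_k]_+-h_k\bar u_k\|^2\le C\cE$. By
Lemma~\ref{lem:Psi}, $B$ converges to the limit of $B^+$. Fresh noise is negligible by
\eqref{eq:noise}, since $\|[W\xi]_+\|\le\|W\xi\|$. \qed

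\section{Proofs for the sharp threshold}

In this section both views of pair $i$ have embedding $u_i=Wz_i$, so we index $g$ and $t$
by pairs:
\[
g_i=\log\Big(\frac1{n-1}\sum_{j\ne i}e^{G_{ij}}\Big),\qquad t_i=\alpha+g_i-G_{ii}.
\]
Write $Z=[z_1,\dots,z_n]=\mu y^\top+\Xi$ and $\hS=ZZ^\top/n$. With $b$ as in
Lemma~\ref{lem:gain}, we have $b\ge1\ge2\lambda$ and $\log(2n-2)\le\alpha=O(n^{1/5})$.
Constants in $O(\cdot)$ may depend on $s$ and $\gamma$.

\subsection{Proof of Lemma~\ref{lem:gain}}

\emph{Step 1: many singular values are close to the edge.}
The projection of $Z$ onto $\mu^\perp$ is a $(d-1)\times n$ standard Gaussian matrix. Let
$s_1\ge s_2\ge\cdots$ be its singular values, and let $r=\lfloor\sqrt n\rfloor$. We claim
that, with high probability,
\begin{equation}\label{eq:edge}
s_r\ge(\sqrt n+\sqrt d)\big(1-O(n^{-1/4})\big).
\end{equation}
For $p\ge p'$, the singular values of a $p\times p'$ standard Gaussian matrix have the
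same law as those of a $p'\times p'$ bidiagonal matrix with independent entries:
$\chi_p,\dots,\chi_{p-p'+1}$ on the diagonal and $\chi_{p'-1},\dots,\chi_1$ below it
\cite{silverstein}. Put $\ell=\lfloor n^{1/4}\rfloor$. With high probability, the first
$r\ell$ entries of these two sequences are at least $\sqrt p-O(n^{1/4})$ and
$\sqrt{p'}-O(n^{1/4})$, respectively.

Split the first $r\ell$ coordinates into $r$ consecutive blocks of length $\ell$. In each
block, take the indicator vector of the first $\ell-1$ coordinates. The images of these
vectors have disjoint supports. Each image has $\ell-2$ entries that are at least
$\sqrt p+\sqrt{p'}-O(n^{1/4})$. The min-max principle gives \eqref{eq:edge}.

\medskip\noindent\emph{Step 2: a memorizing encoder.}
Let $l_k\in\mu^\perp$ and $v_k\in\RR^n$ be the corresponding singular vectors. Let $W_0$
have rows $\sqrt{n/r}\,l_k^\top/s_k$ for $k\le r$. Then $\|W_0\|_F^2\le n/s_r^2$, and
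\[
(W_0Z)^\top W_0Z=\frac nr\sum_{k\le r}v_kv_k^\top .
\]
The sum is a uniformly random projection of rank $r$. Apply the concentration of the norm
under a random projection \cite[Lemma 5.3.2]{vershynin} to the vectors $e_i$ and
$e_i\pm e_j$. With high probability, the displayed matrix is within $C\sqrt{\log n/r}$ of
the identity in every entry. After rescaling $W_0$, we obtain
\begin{equation}\label{eq:code}
\la W_0z_i,W_0z_i-W_0z_j\ra\ge1\quad(i\ne j),\qquad
b\|W_0\|_F^2\le1+O\big(n^{-1/4}\sqrt{\log n}\big).
\end{equation}

\noindent\emph{Step 3: the outlier.}
Since $s^2>\gamma$, the top eigenvalue $\|\hS\|$ converges in probability to
$(1+s)(1+\gamma/s)$ \cite{bgn}. Let $w$ be a top eigenvector with $\|w\|^2=1/\|\hS\|$, and
put $f=Z^\top w$. Then $\hE f_i^2=1$ and $b\|w\|^2\to1-\Delta$.

Choose the sign of $w$ so that $\la f,y\ra\ge0$. Given $y$, the law of $Z$ is invariant
under right multiplication by orthogonal matrices that fix $y$. Hence
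$f=\varrho y+\sqrt{1-\varrho^2}\,\omega$, where $\varrho\in[0,1]$ and $\omega$ is uniform on
the sphere of radius $\sqrt n$ in $y^\perp$. Represent $\omega$ as the normalized
projection of a standard Gaussian vector $\mathsf g$. With high probability,
$f_i^2\le1+\omega_i^2\le2+2\mathsf g_i^2$ for all $i$. The law of large numbers then gives
$\hE e^{f_i^2/8}\le2$ and $\hE f_i=o(1)$ with high probability.

\medskip\noindent\emph{Step 4: combining the two.}
Let $W$ be obtained by stacking $\sqrt\alpha\,W_0$ and $\sqrt\varepsilon\,w^\top$, where
$0<\varepsilon\le1/32$. Put $x_{ij}=f_if_j-f_i^2$. By \eqref{eq:code},
$e^{t_i}\le\frac1{n-1}\sum_{j\ne i}e^{\varepsilon x_{ij}}$. Since
$|x_{ij}|\le2(f_i^2+f_j^2)$, Taylor's theorem gives
\[
e^{\varepsilon x_{ij}}\le1+\varepsilon x_{ij}+C\varepsilon^2e^{(f_i^2+f_j^2)/8}.
\]
Therefore $\hE(e^{t_i}-1)\le-\varepsilon+C\varepsilon^2+o(1)$. Because
$\alpha=O(n^{1/5})$, we also have $b\|W\|_F^2-\alpha\le\varepsilon(1-\Delta)+o(1)$. Now
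\eqref{eq:Jup} gives $\cJ(W)\le-\varepsilon\Delta+C\varepsilon^2+o(1)$. Take
$\varepsilon=c\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:hs}}

\emph{Step 1: the size of the $g_i$.}
Let $\bar u=\hE u_i$, and write $g_i=m_i+r_i$, where
\[
m_i=\frac1{n-1}\sum_{j\ne i}G_{ij}=\frac{n\la u_i,\bar u\ra-G_{ii}}{n-1}.
\]
Jensen's inequality gives $r_i\ge0$. Since $\tau/(n-1)\le(1+\tau^2)/n\le\cA$, we have
$\hE m_i\ge\|\bar u\|^2-\cA$. Hence
\[
\hE r_i+\|\bar u\|^2+\cP\le2\cA,\qquad
\hE m_i^2\le8X\|\bar u\|^2+8\tau^2/n\le16\cA X+8\cA .
\]
The second bound uses $\|\hE u_iu_i^\top\|\le X$ and $\hE G_{ii}^2\le n\tau^2$.

Let $\omega(x)=\min\{x^2,|x|\}$ and $\chi=\hE r_i+\hE\omega(g_i)$. We have
$\omega(g_i)\le4\omega(m_i)+4r_i$ and
$\hE\omega(m_i)\le\min\{\hE m_i^2,(\hE m_i^2)^{1/2}\}$. It follows that
\begin{equation}\label{eq:chi}
\chi+\sqrt\chi\le C\big(\cA+\sqrt\cA+\sqrt{\cA X}\big).
\end{equation}

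\noindent\emph{Step 2: a partition.}
Let $I_0=\{i:G_{ii}>2\alpha\}$. Split the remaining indices into $I_1$, on which $g_i\le1$,
and $I_k$ for $k\ge2$, on which $k-1<g_i\le k$. Let $\varpi_k=|I_k|/n$ and
\[
X_k=\frac1n\Big\|\sum_{i\in I_k}u_iu_i^\top\Big\|_F
=\frac1n\Big(\sum_{i,j\in I_k}G_{ij}^2\Big)^{1/2}.
\]
The triangle inequality gives $X\le\sum_kX_k$.

For $i\in I_0$, we have $G_{ii}\le2(g_i-t_i)\le4\max\{g_i,-t_i\}$, and this maximum exceeds
$\alpha/2\ge4$. Since $\phi(t)\ge-t-2$, we get $G_{ii}\le4\omega(g_i)+8\phi(t_i)$. Thus
$X_0\le4\chi+16\cA$.

\medskip\noindent\emph{Step 3: the other blocks.}
Let $\psi(x)=e^x-1-x$. For all real $x$, we have $\psi(x)\ge0$ and
$\psi(x)\ge x^2/2+x^3/6$. By the Schur product theorem, $\sum_{i,j\in I_k}G_{ij}^3\ge0$.
Hence, for $k\ge1$ and any $T\ge1$,
\begin{equation}\label{eq:schur}
n^2X_k^2\le\sum_{i,j\in I_k}\Big(G_{ij}^2+\frac{G_{ij}^3}{3T}\Big)
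\le2T^2\sum_{i\ne j\in I_k}\psi(G_{ij}/T)+4\alpha^3|I_k| .
\end{equation}

For $k=1$, take $T=1$. We have $\sum_{j\ne i}\psi(G_{ij})=(n-1)(\psi(g_i)+r_i)$, and
$\psi(g)\le\omega(g)$ for $g\le1$. So $X_1^2\le2\chi+4\cA$.

For $k\ge2$ with $I_k\neq\emptyset$, take $T=T_k=k+\log(1/\varpi_k)$. For $i\in I_k$,
\[
\frac1{|I_k|}\sum_{j\in I_k\setminus\{i\}}e^{G_{ij}}\le e^T,
\qquad\text{and so}\qquad
\frac1{|I_k|}\sum_{j\in I_k\setminus\{i\}}e^{G_{ij}/T}\le e
\]
by concavity of $x^{1/T}$. Since $G\succeq0$, we also have
$-\sum_{i\ne j\in I_k}G_{ij}\le2\alpha|I_k|$. Thus the last sum in \eqref{eq:schur} is at
most $e|I_k|^2+2\alpha|I_k|/T$, and
\[
X_k\le C\varpi_kT_k+C\sqrt{\alpha^3\varpi_k/n}.
\]

\noindent\emph{Step 4: summation.}
By construction, $\sum_{k\ge2}k\varpi_k\le2\chi$. The bound
$\log(1/\varpi)\le k+\sqrt{e^{-k}/\varpi}$ and the Cauchy--Schwarz inequality give
$\sum_{k\ge2}\varpi_kT_k\le C(\chi+\sqrt\chi)$. At most $n$ blocks are nonempty, so
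Cauchy--Schwarz also gives
\[
\sum_{k\ge2}\sqrt{\varpi_k}\le\sqrt{2\chi\log(n+1)}\le\sqrt{2\chi\alpha}.
\]
Add the bounds for all blocks, and use $\alpha^4/n\le\cA$ and \eqref{eq:chi}:
\[
X\le C\big(\cA+\sqrt\cA+\chi+\sqrt\chi\big)\le C\big(\cA+\sqrt\cA+\sqrt{\cA X}\big).
\]
Solving for $X$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:oneshot}}

Normalize $M=W^\top W$ so that $\|M\|_F=1$. Both bounds decrease in $\kappa$, so we may
assume $\mu^\top M\mu=\kappa$. Let $\lambda_k$ be the eigenvalues of $M$, and let $a_k$ be
the coordinates of $\mu$ in an eigenbasis. We have $\err(W)=\PP(S\le0)$, where
\[
S=(\mu+\xi)^\top M(\mu+\xi')\overset d=
\frac12\sum_k\lambda_k\big[(\sqrt2\,a_k+\mathsf g_k)^2-\mathsf h_k^2\big]
\]
and the $\mathsf g_k,\mathsf h_k$ are independent standard normal variables. The first
bound follows from
\[
\EE e^{-S/2}=\prod_k\Big(1-\frac{\lambda_k^2}4\Big)^{-1/2}
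\exp\Big(-\frac{\lambda_ka_k^2}{2+\lambda_k}\Big)\le2e^{-\kappa/3}.
\]

For the second bound, use the Poisson representation of the noncentral chi-square law. It
gives $S\overset d=S_0+Y$, where $S_0=\xi^\top M\xi'$ is independent of
$Y=\frac12\sum_k\lambda_k\chi^2_{2N_k}\ge0$, and the $N_k$ are independent Poisson
variables with means $a_k^2$. We have $\EE Y=\kappa$ and $\mathrm{Var}\,Y\le2\kappa$. By the
Paley--Zygmund inequality, $\PP(Y\ge\kappa/2)\ge\kappa/(4\kappa+8)$.

Given $\xi'$, the variable $S_0$ is $N(0,\|M\xi'\|^2)$, and $\PP(\|M\xi'\|\le2)\ge3/4$.
Therefore
\[
\PP(S>0)=\frac12+\PP(-Y<S_0\le0)
\ge\frac12+\frac{\kappa}{4\kappa+8}\cdot\frac34\Big(\Phi(\kappa/4)-\frac12\Big).
\]
This is the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Two matrix inequalities.}
Put $\theta=s/\gamma$, and define
\[
\bar\xi=\Xi y/n,\qquad\hat\mu=\mu+\bar\xi,\qquad\hS_0=\Xi(I-yy^\top/n)\Xi^\top/n .
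\]
Then $\hS=\hS_0+\hat\mu\hat\mu^\top$ and $\Xi\Xi^\top/n=\hS_0+\bar\xi\bar\xi^\top$. With high
probability,
\begin{equation}\label{eq:loewner}
bI-\hS_0\succeq\bar\xi\bar\xi^\top,\qquad
bI-\hS_0\succeq\frac{\hat\mu\hat\mu^\top}{1+2\theta}.
\end{equation}
The first inequality is the standard bound $\|\Xi\|\le\sqrt n+\sqrt d+n^{1/4}$
\cite[Corollary 7.3.3]{vershynin}. For the second, note that $\hS_0$ is rotation invariant
and independent of $\bar\xi\sim N(0,I/n)$. So, for a unit vector $v$ independent of
$\hS_0$, the probability that $bI-\hS_0\succeq t\,vv^\top$ does not depend on the law of
$v$. Since $\|\bar\xi\|^2\to\gamma$, the first inequality shows that this probability tends
to one for each $t<\gamma$. Now take $v=\hat\mu/\|\hat\mu\|$ and use
$\|\hat\mu\|^2\to\gamma(1+\theta)$.

\medskip\noindent\emph{The signal is retained.}
Assume $s^2>\gamma$, and let $W$ be $\delta$-optimal. All the events used below have high
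probability and do not depend on $W$. Since $\alpha\delta\to0$, Lemma~\ref{lem:gain} and
\eqref{eq:near} give the bound on $L(W)$, as well as
\[
\cJ(W)\le-c\Delta^2,\qquad\tau=\tr(W\hS W^\top)=O(\alpha).
\]
Define $\beta=\|W\hat\mu\|^2$ and $D=\tr\big(W(bI-\hS_0)W^\top\big)$. Then \eqref{eq:J} and
\eqref{eq:loewner} give
\begin{equation}\label{eq:key}
\cU+\cP-\beta+D\le-c\Delta^2,\qquad D\ge\|W\bar\xi\|^2,\qquad D\ge\frac\beta{1+2\theta}.
\end{equation}

Since $W\hat\mu=\pi_+\bar u_+-\pi_-\bar u_-$, we have $\beta\le\sum_k\pi_kB_{kk}$. Also
$\sum_k\pi_k\sigma_k^2\le\tau$ and $n_{\min}\ge n/3$. Lemma~\ref{lem:jensen} therefore gives
$\cU\ge\beta-\log2-o(1)$. By \eqref{eq:key}, $D\le1$ and $\beta\le1+2\theta$.

Jensen's inequality also gives $\cU\ge-\tau/(n-1)=-o(1)$. Hence, after decreasing $c$,
\begin{equation}\label{eq:signal}
c\Delta^2\le\beta-D\le\|W\hat\mu\|^2-\|W\hat\mu-W\mu\|^2\le2\sqrt\beta\,\|W\mu\| .
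\end{equation}

\noindent\emph{The noise is bounded.}
By \eqref{eq:key}, $\cU+\cP\le\beta-D\le2\theta\beta$. By \eqref{eq:signal},
$\beta\ge c\Delta^2$, while $(\alpha^4+\tau^2)/n\to0$. So Lemma~\ref{lem:hs} applies with
$\cA=2\theta\beta$ and gives
\begin{equation}\label{eq:X}
X=\|W\hS W^\top\|_F\le C\big(\theta\beta+\sqrt{\theta\beta}\big).
\end{equation}
The positive semidefinite matrices $W\hat\mu\hat\mu^\top W^\top$ and $W\hS_0W^\top$ sum to
$W\hS W^\top$, so each has Frobenius norm at most $X$. In particular, $D\le\beta\le X$.
Writing $bWW^\top=W(bI-\hS_0)W^\top+W\hS_0W^\top$, we obtain
$b\|W^\top W\|_F\le D+X\le2X$. Together with \eqref{eq:signal}, this yields
\begin{equation}\label{eq:kappa}
\frac{\|W\mu\|^2}{\|W^\top W\|_F}\ge\frac{c\,b\,\Delta^4}{\beta X}.
\end{equation}

\noindent\emph{Part 1.}
By \eqref{eq:X} and $\beta\le1+2\theta$, the right side of \eqref{eq:kappa} is at least a
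positive constant depending only on $s$ and $\gamma$. Apply Lemma~\ref{lem:oneshot}.

\medskip\noindent\emph{Part 2.}
Here $\theta\le1$ and $s\ge4$, so $\Delta\ge(s^2/4)/(2s\cdot2\gamma)=\theta/16$. Since
$\theta\beta\le3$, \eqref{eq:X} gives $\beta\le X\le C\sqrt{\theta\beta}$. Hence
$\beta\le C\theta$ and $X\le C\theta$. As $b\ge\gamma$ for large $n$, the right side of
\eqref{eq:kappa} is at least $c\gamma\theta^2=cs^2/\gamma$. Apply
Lemma~\ref{lem:oneshot}.

\medskip\noindent\emph{Part 3.}
This is the usual second moment argument \cite{banks}, which we include for completeness.
Multiply each of the $k$ labeled samples by its label. Let $\Lambda_\pm$ be the joint
density of the training samples and the test sample, given test label $\pm1$, with respect
to the law $\PP_0$ of independent standard Gaussian vectors. The Bayes error is
$\frac12-\frac14\EE_0|\Lambda_+-\Lambda_-|$.

Let $\mu'$ be an independent copy of $\mu$, and put $x=\la\mu,\mu'\ra\in[-s,s]$. Gaussian
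integration gives
\[
\EE_0(\Lambda_+-\Lambda_-)^2=4\,\EE\big[\cosh^n(x)\,e^{kx}\sinh x\big]
\le4e^{(k+1)s}\,\EE\big[|x|e^{nx^2/2}\big].
\]
The even moments of $x$ are at most those of $N(0,s^2/d)$. Since $ns^2/d\to s^2/\gamma<1$,
the quantity $\EE e^{pnx^2/2}$ stays bounded for some $p>1$. By H\"older's inequality, the
right side tends to zero. \qed

\end{document}
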